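# Proportional Fairness for Every Number of Clusters at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional fairness in non-centroid clustering entitles any $n/k$ of the $n$ agents to a cluster of their own, and the known guarantees require the number of clusters $k$ to be fixed in advance. We remove this requirement and determine the price of doing so.

Every finite metric space has a single hierarchical clustering, computable in polynomial time, whose $k$-th level is in a constant-factor core against coalitions of size $(1/\ln 2+\varepsilon)\,n/k$. This holds simultaneously for all $k$ such that $k$ and $n/k$ exceed a constant depending on $\varepsilon$, and for all losses between the average and the maximum distance. The constant $1/\ln 2\approx 1.443$ is optimal: below it, no finite approximation is possible, even on the line and even for fully justified representation. The same hierarchy can be made to give constant bicriteria approximations of the $k$-median and $k$-means objectives. A simpler algorithm protects coalitions of size $2n/k$ at every level.

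## 1 Introduction

Whoever clusters a data set rarely knows the right number of clusters beforehand. The usual remedy is a *hierarchical* clustering, a sequence of partitions each of which refines the previous one. Hierarchies also arise when resources grow over time. If a federated learning platform can afford one more model, it would rather split an existing group of participants than reshuffle all of them.

Caragiannis, Micha, and Shah [1] introduced proportional fairness to non-centroid clustering, in which each data point is an agent who cares about the other members of her cluster. A clustering is in the *core* if no $n/k$ agents would all gain by leaving to form a cluster. Their GreedyCapture algorithm approximates this requirement by carving out clusters of $\lceil n/k\rceil$ agents. It can be rerun for each $k$, but its outputs need not be nested.

They close by asking whether $k$ can be chosen intrinsically, noting that the entitlement itself depends on $k$, and by asking when fairness is compatible with classical objectives. We approach the first question by committing to one structure before $k$ is known.

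> *Can a single hierarchy be proportionally fair at all of its levels? How much larger than $n/k$ must a coalition be for such a guarantee to be possible? Can the hierarchy also be accurate?*

### 1.1 Our Contributions

We use the bicriteria core of [1]. A clustering is in the $(\alpha,\delta)$-core if no coalition of at least $\delta n/k$ agents can reduce every member's loss by a factor greater than $\alpha$. We call $\delta$ the *slack*. We also consider the weaker requirement of fully justified representation (FJR).

Our main result is that **the optimal slack for hierarchies is $1/\ln 2$** when $k$ and $n/k$ are large. Any larger slack allows a constant $\alpha$ in every metric space, and any smaller slack allows no finite $\alpha$. Table 1 lists the results. All our algorithms are deterministic, run in polynomial time for fixed $\varepsilon$, and need only the distances.

| Levels | Slack $\delta$ | Factor $\alpha$ | Result |
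|---|---|---|---|
| $c_\varepsilon\le k\le n/c_\varepsilon$ | $1/\ln 2+\varepsilon$ | $O(\varepsilon^{-11})$ for the core | Theorem 3 |
| $c\le k\le n/c$, any constant $c$ | below $1/\ln 2$ | unbounded, even for FJR | Theorem 1 |
| all $k$ | $2$ | $16$ for the max-loss core, $32$ for FJR | Corollary 1 |
| all $k$ | $2+\varepsilon$ | $O(1/\varepsilon)$ for the core | Corollary 1 |
| $k_1\mid k_2\mid\dots\mid n$ | $1$ | $16$ for the max-loss core, $32$ for FJR | Theorem 2 |
| $k<k'$ with $k\nmid k'$ | $1$ | unbounded, even for FJR | Theorem 1 |

*Table 1: Guarantees for nested clusterings. Unless a loss is named, each entry holds for all losses between the average and the maximum distance.*

The lower bound comes from the classical problem of breaking a stick evenly at every stage. The main work is to show that general metric spaces are asymptotically no harder than a stick. The key step is a tree representation of an arbitrary metric in which every coalition either lies inside a node of comparable diameter or touches one of a small number of exceptional nodes (Lemma 3). Its loss in distance does not depend on $n$.

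The same tree yields accuracy. Level $k$ of our hierarchy can be made to cost at most a constant times the optimal $m$-median and $m$-means costs, for $m=\Omega(\varepsilon^3k)$ (Theorem 4).

### 1.2 Related Work

Proportional fairness in clustering began with the centroid model of Chen et al. [2]; see [3, 4, 5] for later developments. In the non-centroid model, Caragiannis et al. [1] obtain the $2$-core for the maximum loss and the $(2\delta/(\delta-1),\delta)$-core for the average loss. Bredereck et al. [6] show that the max-loss core can be empty, and Cookson, Shah, and Yu [7] combine the two models. Slack in the coalition size also appears in [8, 9]. All of these results fix $k$. The closest requirement in voting is committee monotonicity [10], which nests the chosen representatives but places no condition on a partition of the voters.

Hierarchies that approximate classical objectives at every level are known [11, 12, 13]. Existing work on fair hierarchical clustering [14, 15] balances given demographic groups within clusters, which is a different goal. We know of no earlier core or FJR guarantee for non-centroid hierarchies.

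We use three known ideas. The constant $1/\ln 2$ and the counting argument in Theorem 1 are due to de Bruijn and Erdős [16]; see [17] for a finite version of their problem. Each phase of our tree construction uses the greedy rule of Charikar et al. [18], and Lemma 7 uses their charging argument. Finally, averaging over the offset of a geometric sequence is a standard device, used for example in [11].

## 2 Model

There is a set $N$ of $n$ agents with a pseudometric $d$, which we assume is not identically zero. Write $B(x,r)=\{i\in N:d(x,i)\le r\}$ for $x\in N$, and let $\log$ denote the base-$2$ logarithm. In a partition $C$ of $N$, the cluster of agent $i$ is $C(i)$.

**Loss functions.** Agent $i$ has loss $\ell_i(S)$ in a cluster $S\ni i$. We call the losses *admissible* if
$$\frac1{|S|}\sum_{j\in S}d(i,j)\;\le\;\ell_i(S)\;\le\;\max_{j\in S}d(i,j)\qquad\text{for all } i\in S\subseteq N.$$
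The two extremes are the average and maximum losses of [1]. All power means with exponent at least $1$ are admissible, and different agents may use different losses.

**Definition 1 (Core and FJR).** A partition $C$ is in the *$(\alpha,\delta)$-core at level $k$* if no $S\subseteq N$ with $|S|\ge\delta n/k$ has $\alpha\,\ell_i(S)<\ell_i(C(i))$ for all $i\in S$. It is *$(\alpha,\delta)$-FJR at level $k$* if no $S$ with $|S|\ge\delta n/k$ has $\alpha\max_{i\in S}\ell_i(S)<\min_{i\in S}\ell_i(C(i))$.

The core implies FJR with the same parameters.

**Definition 2 (Hierarchy).** A *hierarchy* is a sequence $C^1,\dots,C^n$ of partitions of $N$ such that $C^k$ has at most $k$ clusters and $C^{k+1}$ refines $C^k$. We always evaluate $C^k$ at level $k$.

Our algorithms establish the following property, which does not mention the losses.

**Definition 3 (Protection).** A partition $C$ *$\alpha$-protects* the quota $\tau$ if, whenever $T\subseteq B(x,r)$ and $|T|\ge\tau$, some $i\in T$ has $\operatorname{diam}C(i)\le\alpha r$.

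**Lemma 1.** *Suppose that $C$ $\alpha$-protects $\delta n/k$. Then, at level $k$, it is*

1. *in the $(\alpha,\delta)$-core for the maximum loss;*
2. *$(2\alpha,\delta)$-FJR for all admissible losses;*
3. *in the $\big((1+1/\eta)\alpha,\ (1+\eta)\delta\big)$-core for all admissible losses and all $\eta>0$.*

*Proof.* Let $|S|\ge\delta n/k$, and note that $\ell_i(C(i))\le\operatorname{diam}C(i)$.

For (1), apply protection to $T=S$ with $r=\min_{x\in S}\max_{j\in S}d(x,j)$.

For (2), averaging $d(x,y)\le d(x,j)+d(y,j)$ over $j\in S$ gives $\operatorname{diam}S\le2\max_{i\in S}\ell_i(S)$. Apply protection with $r=\operatorname{diam}S$.

For (3), let $x\in S$ have the smallest average distance $\mu$ to $S$. By Markov's inequality, $T=S\cap B(x,(1+1/\eta)\mu)$ has at least $|S|/(1+\eta)$ members. If $|S|\ge(1+\eta)\delta n/k$, then some $i\in T$ has $\ell_i(C(i))\le(1+1/\eta)\alpha\mu\le(1+1/\eta)\alpha\,\ell_i(S)$. ∎

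Protection is preserved under refinement. By inserting intermediate partitions, each hierarchy we construct can therefore be turned into a binary dendrogram with exactly $k$ clusters at level $k$ and the same guarantees.

## 3 Lower Bounds

We first show that nesting forces slack.

**Theorem 1.** *Fix $\alpha\ge1$. The following hold for all admissible losses, on instances that lie on the line.*

1. *Let $\delta<1/\ln2$. For every sufficiently large $m$ and every $n\ge m^2$, there is an instance in which every hierarchy violates $(\alpha,\delta)$-FJR at some level $k\in[m,2m)$.*
2. *Let $k<k'$ with $k\nmid k'$, and let $kk'\mid n$. There is an instance in which no hierarchy is $(\alpha,1)$-FJR at both levels $k$ and $k'$.*

*Proof.* Place agent $i\in\{1,\dots,n\}$ at $M^i$, where $M=\alpha n+2$. Given a hierarchy, let $A_k$ consist of the rightmost agent of each cluster of $C^k$. Then $A_1=\{n\}$, $|A_k|\le k$, and $A_k\subseteq A_{k+1}$.

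Suppose that a run $S=\{a,\dots,b\}$ avoids $A_k$. Each member of $S$ shares her cluster with an agent to the right of $b$, so her loss is at least $(M^{b+1}-M^b)/n>\alpha M^b$. Within $S$, every loss is at most $M^b$. Hence, if $C^k$ is $(\alpha,\delta)$-FJR, every run avoiding $A_k$ has fewer than $\delta n/k$ agents.

For (1), order the agents so that, for every $k$, the set $A'_k$ of the first $k$ agents contains $A_k$. The set $A'_m\cup\{0\}$ cuts $[0,n]$ into $m$ gaps, of lengths $g_1\ge\dots\ge g_m$. The set $A'_{m+i-1}$ has only $i-1$ further points, so it leaves one of the $i$ largest gaps intact. If all levels in $[m,2m)$ are $(\alpha,\delta)$-FJR, then $g_i<\delta n/(m+i-1)+1$ for every $i\le m$. Summing gives
$$n<\delta n\sum_{k=m}^{2m-1}\frac1k+m\le n\Big(\delta\ln2+\frac{\delta+1}m\Big),$$
which is false for large $m$.

For (2), FJR at level $k$ makes each gap of $A_k\cup\{0\}$ at most $n/k$. There are at most $k$ gaps, so $A_k$ consists of the multiples of $n/k$. Likewise, $A_{k'}$ consists of the multiples of $n/k'$. Now $A_k\subseteq A_{k'}$ forces $k\mid k'$. ∎

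## 4 Slack Two at Every Level

When the quotas divide one another, no slack is needed. Fix integers $1=\tau_0<\tau_1<\dots<\tau_h$, each dividing the next. Our algorithm runs a version of GreedyCapture for all these quotas together.

It maintains *blocks*. The blocks of rank $0$ are the singletons. A block of rank $j$ is a disjoint union of $\tau_j/\tau_{j-1}$ blocks of rank $j-1$, so it has $\tau_j$ agents.

From disjoint blocks of rank below $j$ and total size at least $\tau_j$, we can always *assemble* a block of rank $j$. For $a=1,\dots,j$ in turn, group as many blocks of rank $a-1$ as possible into blocks of rank $a$. The leftovers have total size at most $\sum_{a=1}^j(\tau_a-\tau_{a-1})<\tau_j$, so a block of rank $j$ appears. Keep one such block with its sub-blocks, and undo the other groupings.

> **Algorithm 1: NestedCapture.**
> Let $r_0=0$, let $r_1$ be the least positive distance, and let $r_{s+1}=4r_s$ for $s\ge1$. Run phases $s=0,1,\dots$, ending with the first phase in which $r_s\ge\operatorname{diam}N$. In phase $s$:
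> 1. Declare the current maximal blocks *free*.
> 2. For $j=h,h-1,\dots,1$: while some ball $B(x,r_s)$ meets free blocks of rank below $j$ whose total size is at least $\tau_j$, assemble a block of rank $j$ from them. The blocks used cease to be free, and new blocks are not free during this phase.
>
> For each $j$, return the partition $P_j$ consisting of the blocks of rank $j$ and, if any agents remain, one cluster containing them.

**Theorem 2.** *The partitions returned by NestedCapture are nested. For each $j$, the partition $P_j$ has at most $\lceil n/\tau_j\rceil$ clusters and $16$-protects $\tau_j$.*

*Proof.* A block of rank $j-1$ is either inside a block of rank $j$ or disjoint from all of them, and every block of rank $j$ is a union of blocks of rank $j-1$. So $P_{j-1}$ refines $P_j$. All clusters of $P_j$ but at most one have exactly $\tau_j$ agents, which gives the count.

Blocks that exist after phase $s$ have diameter at most $4r_s$. This is clear for $s=0$. By induction, a block created in phase $s\ge1$ has diameter at most $2r_s+2\cdot4r_{s-1}\le4r_s$.

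Protection is trivial for $j=0$. Let $j\ge1$, $T\subseteq B(x,r)$, and $|T|\ge\tau_j$. We may assume $r=\max_{i\in T}d(x,i)$, so the first phase $s$ with $r_s\ge r$ has $r_s\le4r$.

Consider the moment when the loop for $j$ ends in phase $s$. Every block used so far in this phase lies in a block of rank at least $j$. If no member of $T$ were in a block of rank $j$, then free blocks of lower rank would cover $T$, and the loop would continue. So some member of $T$ has a cluster in $P_j$ of diameter at most $4r_s\le16r$. ∎

In particular, levels $k_1\mid k_2\mid\dots\mid n$ can be served without slack by taking the quotas $n/k_i$. Powers of two give a guarantee at all levels.

**Corollary 1.** *One can compute in polynomial time a hierarchy whose every level is in the $(16,2)$-core for the maximum loss. For all admissible losses and all $\varepsilon\in(0,1]$, every level is also $(32,2)$-FJR and in the $(O(1/\varepsilon),2+\varepsilon)$-core.*

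*Proof.* Take $\tau_j=2^j$ and set $C^k=P_j$ for $j=\lceil\log(n/k)\rceil$. Then $n/k\le\tau_j<2n/k$, so Theorem 2 and Lemma 1 apply. The number of phases is logarithmic in the ratio of the largest to the least positive distance. ∎

## 5 The Optimal Slack

We now match the first bound of Theorem 1. This is our main result.

**Theorem 3.** *For every $\varepsilon\in(0,1]$ there are $\alpha=O(\varepsilon^{-11})$ and $c=2^{O(1/\varepsilon^2)}$ with the following property. In every instance, one can compute in polynomial time a hierarchy such that, for all admissible losses,*

- *$C^k$ is in the $(\alpha,\ 1/\ln2+\varepsilon)$-core whenever $c\le k\le n/c$, and*
- *$C^k$ is in the $(\alpha,9)$-core for every $k$.*

To see where the constant comes from, note that Corollary 1 serves a quota $\tau$ with blocks of size $\tau/2^z$, where $z\in[0,1)$ depends on $\tau$. If different parts of the population use differently shifted sequences of block sizes, the overhead $2^z$ averages to $\int_0^12^z\,dz=1/\ln2$ for every $\tau$.

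The difficulty is that a coalition spread over several parts may reach the quota in none of them. We first build a tree that confines this problem to a few nodes.

### 5.1 From Metrics to Trees

We now use a different sequence of radii. Let $r_0=0$, let $r_1$ be the least positive distance, and let $r_{s+1}=10r_s$ for $s\ge1$.

> **Algorithm 2: CaptureTree.**
> Let $Q_0$ be the partition of $N$ into classes of agents at distance zero. In phase $s=1,2,\dots$, build a partition $Q_s$ as follows. Initially all parts of $Q_{s-1}$ are *unused*. While some part is unused:
> 1. Choose $x\in N$ maximizing the total size of the unused parts that meet $B(x,r_s)$. Call their union the *kernel*.
> 2. Merge all unused parts that meet $B(x,4r_s)$ into a new part of $Q_s$, and mark them used.
>
> Stop when $Q_s=\{N\}$. All later partitions are also taken to be $\{N\}$.

By induction, the parts of $Q_s$ have diameter at most $10r_s$: those of $Q_{s-1}$ have diameter at most $r_s$, so a new part has diameter at most $8r_s+2r_s$.

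The singletons, the kernels, and the parts of all the $Q_s$ form a laminar family. Extend it arbitrarily to a binary tree $\mathcal T$ whose leaves are the agents. We identify each *node* with the set of agents below it.

A node is a *$w$-fork* if both of its children have at least $w$ agents. There are at most $n/w$ such nodes. Indeed, they are the branching nodes of the subtree formed by the nodes of size at least $w$, and the leaves of that subtree are disjoint. Note also that the least common ancestor of two disjoint nodes of size at least $w$ is a $w$-fork.

**Lemma 2.** *Let $s\ge1$ and $\emptyset\ne T\subseteq B(y,r_s)$. The following hold in phase $s$.*

1. *Each kernel is at least as large as the union of the currently unused parts that meet $T$.*
2. *If a kernel meets $T$, its new part absorbs all currently unused parts that meet $T$.*
3. *Suppose that $T$ is not contained in one part of $Q_s$. Then the first new part to meet $T$ has a kernel that is disjoint from $T$ and at least as large as the union of all parts of $Q_{s-1}$ that meet $T$.*

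*Proof.* Claim (1) holds because $y$ is a candidate for $x$. If the kernel meets $T$, some member of $T$ is within $2r_s$ of $x$. Then $T\subseteq B(x,4r_s)$, which gives (2). When the first new part to meet $T$ is created, all old parts meeting $T$ are still unused. So (3) follows from (1) and (2). ∎

**Lemma 3.** *Let $t\ge0$ be an integer and $\emptyset\ne T\subseteq B(y,r)$. There is a node $v$ with $\operatorname{diam}v\le10^{t+4}r$ such that either $T\subseteq v$, or $v$ is a $(2^t|T|)$-fork that meets $T$.*

*Proof.* We may assume $r=\max_{i\in T}d(y,i)$. If $r=0$, then $T$ lies in a part of $Q_0$. Otherwise, let $s_0\ge1$ be the first index with $r_{s_0}\ge r$, so that $r_{s_0}\le10r$. Put $s=s_0+t$ and $w=2^t|T|$.

Every node inside a part of $Q_{s+2}$ has diameter at most $10^{t+4}r$. We may therefore assume that $T$ is not contained in one part of $Q_{s+2}$, and it suffices to find a $w$-fork that meets $T$ and lies inside such a part.

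Let $a_j$ be the total size of the parts of $Q_j$ that meet $T$. For $s_0\le j\le s+2$, the kernel in Lemma 2(3) consists of old parts that miss $T$, so $a_j\ge2a_{j-1}$. Since $a_{s_0-1}\ge|T|$, we get $a_{s-1}\ge w$. By Lemma 2(3) again, in each of the phases $s$ and $s+1$, the first new part to meet $T$ has at least $w$ agents.

Call a part *heavy* if it meets $T$ and has at least $w$ agents. Suppose that in phase $s+1$ or $s+2$, a heavy part $U$ is absorbed by a new part whose kernel is disjoint from $U$. By Lemma 2(1), this kernel has at least $w$ agents, so its least common ancestor with $U$ is the required fork. We may thus assume that, in these two phases, every heavy part lies in the kernel of the part that absorbs it.

Take a heavy part of $Q_s$, and let $U'\in Q_{s+1}$ absorb it. The kernel of $U'$ meets $T$. By Lemma 2(3), $U'$ differs from the first part $U''$ of $Q_{s+1}$ to meet $T$. Both $U'$ and $U''$ are heavy.

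In phase $s+2$, consider the first new part that absorbs one of them. Its kernel meets $T$, so by Lemma 2(2) it absorbs both. Their least common ancestor is the required fork. ∎

### 5.2 Partitioning a Tree

This subsection uses only the tree. A cluster *leaks* from a node $v$ if it meets $v$ but is not contained in $v$. The agents of $v$ in such clusters are also said to leak from $v$. To *split* a set $X$ *along* $v$ is to replace it by the nonempty sets among $X\cap v$ and $X\setminus v$.

**Lemma 4.** *Splitting a cluster along a node does not increase the number of clusters, or of agents, that leak from any node $u$.*

*Proof.* A subset of $X$ can leak from $u$ only if $X$ does. It remains to check that $X\cap v$ and $X\setminus v$ do not both leak. If $u\subseteq v$, then $X\setminus v$ misses $u$. If $v\subseteq u$, then $X\cap v\subseteq u$. If $u$ and $v$ are disjoint, then $X\cap v$ misses $u$. ∎

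**Pieces.** Every set $X$ with $|X|\ge2$ can be split along a node into two sets of size at least $|X|/3$. To find the node, descend from the root into the child containing more of $X$, and stop as soon as the current node contains at most $2|X|/3$ members of $X$.

Split $N$ recursively in this way down to singletons, and call all sets that occur *pieces*. For a piece $X$ and a real $W\ge1$, let $X[W]$ be the partition of $X$ into its maximal sub-pieces of size at most $W$. We use two facts.

- **(P1)** Either $X[W]=\{X\}$, or all its members have more than $W/3$ agents. So it has at most $\max\{1,3|X|/W\}$ members.
- **(P2)** In any partition of $N$ into pieces, at most one piece leaks from a given node. This follows from Lemma 4, since the partition arises from $\{N\}$ by splits.

Pieces alone would give slack $3$. To do better, we combine small pieces into blocks of nearly equal size.

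**Pairing.** Fix a power of two $q\ge32$, a piece $X$, and $W\ge1$. Call the members of $X[W]$ *atoms*. An atom is *loose* until it is put in a block. Process the nodes $v$ of $\mathcal T$, children before parents, as follows.

1. While the loose atoms contained in $v$ have total size at least $(q-1)W$, collect them one at a time until this size is reached, and call their union a block of rank $0$.
2. While $v$ contains two maximal blocks of the same rank $j$, merge them into a block of rank $j+1$.

A block of rank $j$ has size in $[2^j(q-1)W,\ 2^jqW)$. Let $X[W,j]$ consist of the blocks of rank $j$ and one cluster holding the rest of $X$, if any. In the sequence $X[W],X[W,0],X[W,1],\dots$, each partition refines the next.

**Lemma 5.** *In $X[W,j]$, fewer than $2^jqW$ agents and at most $1+3q+j$ clusters leak from any node $v$.*

*Proof.* Consider the moment just after $v$ is processed. Every block that contains an atom inside $v$ was formed at $v$ or below, so it lies in $v$. Hence, at this moment, each agent who leaks from $v$ in $X[W,j]$ belongs to one of the following sets.

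- An atom that leaks from $v$. By (P2) there is at most one, and it has at most $W$ agents.
- A loose atom inside $v$. These have total size less than $(q-1)W$, and by (P1) there are at most $3q$ of them.
- A maximal block inside $v$ of rank $a<j$. There is at most one for each $a$.

The total size is less than $W+(q-1)W+\sum_{a<j}2^aqW=2^jqW$. Each listed set lies in a single cluster of $X[W,j]$, which bounds the number of leaking clusters. ∎

We now apply pairing with different offsets in different regions of the tree.

**Lemma 6.** *There are partitions $P_1,\dots,P_n$ of $N$, each refining the next and with $P_n=\{N\}$, such that for every $\tau\in\{1,\dots,n\}$:*

1. *in $P_\tau$, fewer than $\tau$ agents and at most $2q^2$ clusters leak from any node;*
2. *$|P_\tau|\le7.8\,n/\tau$;*
3. *$|P_\tau|\le(1/\ln2+14/q)\,n/\tau$ if $2^{q^2}\le\tau\le n/q^5$.*

*Proof.* For $\tau\ge n/q^4$, let $P_\tau=N[\tau]$. Claim (2) follows from (P1). Claim (1) follows from (P2), because a leaking piece has at least one agent outside the node.

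*Construction for $\tau<n/q^4$.* Call the members of $N[n/q^4]$ *regions*. There are at most $3q^4$ of them. Put $L=q^2$, and call the $q^3$ multiples of $1/q$ in $[0,L)$ *offsets*. Assign the regions one by one to an offset that currently has the fewest agents. Each offset receives at most $(1+1/q)\,n/q^3$ agents.

We partition each region $R$ separately. Let $\theta$ be its offset. If $\tau<2^\theta$, use $R[\tau]$. Otherwise, write
$$\tau=2^zW,\qquad W=2^{\theta+iL},\qquad i\in\mathbb Z_{\ge0},\quad z\in[0,L).$$

- If $z<\log q$, use $R[W]$.
- If $z\ge\log q$, use $X[W,j]$ on each $X\in R[2^LW]$, where $j=\lfloor z\rfloor-\log q$.

*Nesting.* As $\tau$ grows, the partition of $R$ first coarsens to $R[2^\theta]$. For each $W$, it then passes from $R[W]$ through the partitions $X[W,j]$ with increasing $j$. These all refine $R[2^LW]$, which is the starting partition for the next value of $W$. Finally, the regions refine $N[\tau]$ for $\tau\ge n/q^4$.

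*Leaks.* The members of $R[\tau]$, $R[W]$, or $R[2^LW]$, according to the case used in each region, partition $N$ into pieces. By (P2), at most one of these pieces leaks from a given node, and only clusters inside it can leak. In the first two cases, it is a single cluster of size at most $\tau$. In the third, Lemma 5 applies with $2^jqW\le\tau$ and $1+3q+j\le2q^2$. This proves (1).

*Counting.* Suppose $\tau\ge2^\theta$. If $z<\log q$, then $R$ has at most $1+3\cdot2^z|R|/\tau$ clusters. Otherwise, it has at most
$$\frac{|R|}{2^j(q-1)W}=\frac q{q-1}\,2^{z-\lfloor z\rfloor}\,\frac{|R|}\tau$$
blocks of rank $j$, and at most $1+3\cdot2^{z-L}|R|/\tau$ other clusters, one for each $X$. In both cases, $R$ has at most $1+g(z)|R|/\tau$ clusters, where
$$g(z)=\frac q{q-1}\,2^{z-\lfloor z\rfloor}+3\cdot2^{z-L}+3\cdot2^z\,\mathbf 1[z<\log q].$$

As $\theta$ ranges over all offsets, $z=(\log\tau-\theta)\bmod L$ ranges over a grid $\{\zeta+a/q:0\le a<q^3\}$ with $\zeta\in[0,1/q)$. Since $2^\zeta\le1+1/q$, comparison with an integral gives, for every integer $1\le b\le L$,
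$$\sum_{z\text{ in the grid},\ z<b}2^z\;\le\;\frac{(q+1)(2^b-1)}{\ln2}\;\le\;2q\cdot2^b.$$
Apply the first inequality with $b=1$, and the second with $b=L$ and $b=\log q$. The average of $g$ over the grid is then at most
$$\bar g=\frac{q+1}{(q-1)\ln2}+\frac6{q^2}+\frac6q .$$
For $q\ge32$, we have $(1+1/q)\,\bar g\le1/\ln2+11/q$.

A region with $\tau<2^\theta$ has at most $1+3|R|/\tau$ clusters, and such regions exist only if $\tau<2^L$. Summing over the regions gives
$$|P_\tau|\le\Big(\frac1{\ln2}+\frac{11}q\Big)\frac n\tau+3q^4+\frac{3n}\tau\,\mathbf 1[\tau<2^L].$$
Since $3q^4<3n/\tau$, this proves (2). In the range of (3), the last term vanishes and $3q^4\le3n/(q\tau)$. ∎

### 5.3 Proof of Theorem 3

Let $q$ be the least power of two with $q\ge32/\varepsilon$, and put $K=2q^3$ and $c=2^{q^2}$. Fix any sequence $u_1,u_2,\dots$ of nodes. It may be empty here, and we will choose it in Section 6.

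For $\tau\in\{1,\dots,n\}$, let $F_\tau$ consist of all $K\tau$-forks and the nodes $u_a$ with $a\le n/(K\tau)$. Obtain $P'_\tau$ by splitting all clusters of $P_\tau$ along all nodes of $F_\tau$. The sets $F_\tau$ shrink as $\tau$ grows, so the partitions $P'_\tau$ are nested. Moreover, $P'_n=\{N\}$.

*Number of clusters.* We have $|F_\tau|\le2n/(K\tau)$. Splitting along a node adds one cluster for each cluster that leaks from it. By Lemmas 4 and 6, this is at most $2q^2$ per node, and so at most $2n/(q\tau)$ in total. Put $\delta_0=1/\ln2+16/q<2$. Then
$$|P'_\tau|\le\frac{8n}\tau\ \text{ for all }\tau,\qquad|P'_\tau|\le\frac{\delta_0n}\tau\ \text{ for }c\le\tau\le\frac n{q^5}.\tag{1}$$

*Protection.* Let $T\subseteq B(y,r)$ with $|T|\ge\tau$. Apply Lemma 3 with $2^t=K$ to get a node $v$ of diameter at most $\alpha_0r$, where $\alpha_0=10^{t+4}\le10^5q^{10}$.

If $T\subseteq v$, then some member of $T$ does not leak from $v$, because fewer than $\tau$ agents do. Otherwise, $v$ meets $T$ and belongs to $F_\tau$, so no agent leaks from it. In both cases, some member of $T$ has her cluster inside $v$. Thus $P'_\tau$ $\alpha_0$-protects $\tau$.

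*The hierarchy.* Let $C^k=P'_\tau$ for the least $\tau$ with $|P'_\tau|\le k$. This defines a hierarchy. By (1), $C^k$ refines $P'_{\lceil8n/k\rceil}$ whenever $8n/k\le n$. So it $\alpha_0$-protects $8n/k$, a condition that is vacuous when $8n/k>n$.

Now let $c\le k\le n/c$ and $\tau=\lceil\delta_0n/k\rceil$. Then $c\le\tau\le3n/c\le n/q^5$. By (1), $C^k$ refines $P'_\tau$, so it $\alpha_0$-protects $\delta_0n/k$.

Apply Lemma 1(3) with $\eta=1/q$. The factor becomes $\alpha=(q+1)\alpha_0=O(\varepsilon^{-11})$, and the two slacks become
$$(1+1/q)\,\delta_0\le1/\ln2+18/q\le1/\ln2+\varepsilon\qquad\text{and}\qquad8(1+1/q)\le9.$$
The tree has $2n-1$ nodes, and for fixed $\varepsilon$ every step takes polynomial time. ∎

The sharp constant is proved only when $k$ and $n/k$ are both large. If one slack must serve all levels, Theorem 1 and Corollary 1 place the threshold between $1/\ln2$ and $2$.

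> **Open Question 1:** Can slack $1/\ln2+\varepsilon$ be achieved with a constant factor at every level?

## 6 Classical Objectives

For $p\in\{1,2\}$, define
$$\operatorname{cost}_p(C)=\sum_{X\in C}\min_{y\in N}\sum_{i\in X}d(i,y)^p,\qquad\operatorname{OPT}_p(m)=\min_{F\subseteq N,\ |F|=m}\ \sum_{i\in N}d(i,F)^p .$$
These are the $k$-median and $k$-means objectives with centers at agents.

A fair $k$-clustering cannot always compete with $\operatorname{OPT}_p(k)$. Take two large groups of co-located agents at distance $1$, and add $k-1$ agents who are very far from everyone else. Any constant-factor solution keeps the two groups together, and then either group deviates. We therefore compare against fewer centers.

**Theorem 4.** *There is an absolute constant $\gamma>0$ such that the hierarchy of Theorem 3 can be chosen, in polynomial time, to also satisfy*
$$\operatorname{cost}_p(C^k)\le4\cdot200^p\cdot\operatorname{OPT}_p(m)$$
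*for both $p\in\{1,2\}$, all $k$, and all integers $1\le m\le\gamma\varepsilon^3k$.*

For nonempty $G\subseteq N$, let $v_i(G)$ be the smallest node that contains $i$ and meets $G$. Put $\Phi_p(G)=\sum_i(\operatorname{diam}v_i(G))^p$. The next lemma shows that the tree retains good solutions.

**Lemma 7.** *For every nonempty $F\subseteq N$ there is $G\subseteq N$ with $|G|\le5|F|$ and $\Phi_p(G)\le4\cdot200^p\sum_id(i,F)^p$.*

*Proof.* For $s\ge1$, let $E_s$ be a maximal subset of $F$ with pairwise distances greater than $r_s/2$. Call $e\in E_s$, and also its ball $B(e,r_s)$, *crowded* if another member of $E_s$ is within $22r_s$ of $e$, and *isolated* otherwise. Let $m_s$ be the number of crowded balls.

Form $G$ from $F$ as follows. For each $s\ge1$, add one agent from each of the first $m_s$ parts of $Q_s$, in order of creation, that meet a crowded ball. If there are fewer such parts, use all of them.

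*Size of $G$.* Map each member of $E_{s+2}$ to a member of $E_s$ within $r_s/2$. The images are more than $49r_s$ apart. Each crowded image has a neighbor in $E_s$ within $22r_s$. This neighbor is not an image, and different images have different neighbors. Hence $m_s\le2(|E_s|-|E_{s+2}|)$, and summing gives $\sum_sm_s\le4|F|$.

*Agents missed in one phase.* Fix $s\ge1$. Call an agent *missed* if her part of $Q_s$ is disjoint from $G$. Let $O$ be the set of agents outside all balls $B(e,r_s)$ with $e\in E_s$. We claim that at most $3|O|$ agents are missed. We will use that a part meeting $B(e,r_s)$ lies within $B(e,11r_s)$.

Consider first an isolated ball. If it lies in one part, none of its agents is missed, because its center is in $G$. Otherwise, Lemma 2(3) gives a kernel that is at least as large as the ball and disjoint from it. By isolation, these kernels lie in $O$ and are pairwise disjoint. So the isolated balls contain at most $|O|$ missed agents.

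Next, let $Y$ be the union of the crowded balls. If fewer than $m_s$ parts meet $Y$, no agent of $Y$ is missed. Otherwise, let $U_1,\dots,U_{m_s}$ be the chosen parts, with kernels $Z_1,\dots,Z_{m_s}$ and union $U$. We show $|Y|\le|U|$ by the argument of [18].

Number the crowded balls in order, taking as $B_a$ an unnumbered ball that meets $Z_a$ if there is one, and any unnumbered ball otherwise. Let $J$ be the set of indices of the second kind.

- For $a\notin J$, Lemma 2(2) gives $B_a\subseteq U_1\cup\dots\cup U_a$.
- For $a\in J$, the kernel $Z_a$ misses every $B_b$ with $b\ge a$. By Lemma 2(1), the set $R_a=B_a\setminus(U_1\cup\dots\cup U_{a-1})$ satisfies $|R_a|\le|Z_a|$.

An agent of $B_b$ who is in no $R_a$ lies in some $U_a$ with $a\le b$, and if $a\in J$ she is not in $Z_a$. Therefore
$$Y\setminus\bigcup_{a\in J}R_a\ \subseteq\ U\setminus\bigcup_{a\in J}Z_a ,$$
which gives $|Y|\le|U|$. Since $U$ misses the isolated balls, $|Y\setminus U|\le|U\setminus Y|\le|O|$. Adding the agents of $O$ themselves proves the claim.

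*Summing over the phases.* Let $n_s=|\{i:d(i,F)>r_s/2\}|$. By maximality of $E_s$, we have $|O|\le n_s$, so at most $3n_s$ agents are missed in $Q_s$. This also holds for $s=0$, since $F\subseteq G$. Hence
$$\Phi_p(G)\le3\sum_{s\ge0}(10r_{s+1})^p\,n_s .$$
An agent $i$ counted in $n_s$ has $10r_{s+1}\le200\,d(i,F)$. Summing the geometric series for each agent bounds the right side by $\frac{10}3\cdot200^p\sum_id(i,F)^p$. ∎

*Proof of Theorem 4.* By telescoping, $\Phi_p(G)$ is the sum of $|v|\big((\operatorname{diam}v')^p-(\operatorname{diam}v)^p\big)$ over the nodes $v$ disjoint from $G$, where $v'$ is the parent of $v$. So it can be minimized over sets of a given size by dynamic programming on $\mathcal T$.

For $j=0,1,\dots,\lceil\log n\rceil$, list a minimizer of $\Phi_1$ and a minimizer of $\Phi_2$ among sets of size $\min\{2^j,n\}$. Deleting repetitions gives an ordering $f_1,\dots,f_n$ of the agents. By Lemma 7 and the monotonicity of $\Phi_p$, the set $G$ of its first $40m$ agents satisfies $\Phi_p(G)\le4\cdot200^p\operatorname{OPT}_p(m)$ for both values of $p$.

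Let $u_a$ be the largest node that contains $f_a$ and no earlier agent of the ordering, so that $u_1=N$. Use this sequence in Section 5.3. If $k\ge720q^3m$, then $C^k$ refines $P'_\tau$ for $\tau=\lceil8n/k\rceil\le9n/k$, and $n/(K\tau)\ge40m$. So $C^k$ has been split along $u_1,\dots,u_{40m}$.

Consequently, all agents in a cluster have the same smallest node $u_a$ among these. We claim that each such agent $i$ has $f_a\in v_i(G)$. Clearly $v_i(G)\subseteq u_a$. Let $f_b$ be the earliest agent of $G$ in $v_i(G)$. Then $f_b\in u_a$, so $b\ge a$. Also $v_i(G)\subseteq u_b$, so $u_a\subseteq u_b$ by the choice of $u_a$. This gives $f_a\in u_b$ and hence $a\ge b$, proving the claim.

Using $f_a$ as the center of the cluster now gives $\operatorname{cost}_p(C^k)\le\Phi_p(G)$. Since $q<64/\varepsilon$, the theorem follows. ∎

## 7 Discussion

Proportional fairness in non-centroid clustering does not require knowing $k$ in advance. One hierarchy serves all levels and all admissible losses, so the number of clusters can be chosen afterwards by any rule. When $k$ and $n/k$ are large, the price is a factor of $1/\ln2$ in the size of the protected coalitions, and the line is already the worst case.

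We have not optimized the constants in Theorems 3 and 4, and NestedCapture is the more practical of our algorithms. Besides Open Question 1, two tradeoffs remain open. We do not know whether $\alpha$ must grow as the slack approaches $1/\ln2$. We also do not know the largest ratio $m/k$ for which a hierarchy with a given slack can compete with the optimal $m$-means cost.
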